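\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\wel}{\textnormal{\textsc{Wel}}}
\newcommand{\rev}{\textnormal{\textsc{Rev}}}
\newcommand{\opt}{\textnormal{\textsc{Opt}}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Mechanisms for Multi-Party Machine Learning\\ with General Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms that train a model together may also compete, and a firm can protect its lead by withholding data. Chen, Liu, Shen, Shen, Tang and Yang showed that a truthful mechanism can nevertheless charge each firm its whole gain from participation, provided that valuations are \emph{quasi-monotone}, that is, additively separable between the firm's own model and the models of the others.

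We remove separability. In a growing market with arbitrary externalities, an efficient and truthful mechanism extracts the whole gain of every agent who holds at most half of the data. In a competitive market the bound is two thirds. Both constants are tight. For the power-law markets that Chen et al.\ simulated, we determine the largest fraction of the full-information revenue that any truthful mechanism can guarantee, for every number $n$ of agents and allowing randomization. We also find the exact market growth rate needed for truthfulness, voluntary participation, efficiency and budget balance to be compatible. It lies between $0.339$ and $0.34$ for two agents and is asymptotic to $1/\log_2 n$.
\end{abstract}

\section{Introduction}
A learning platform pools the data of several parties and returns a trained model to each of them. If the parties serve the same customers, every contribution also strengthens a rival. A party may then submit only part of its data and keep the option of using a model trained privately on all of it.

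Chen et al.~\cite{chen} formulate this as a mechanism design problem with interdependent values in which types can only be under-reported. Their main theorem concerns the \emph{maximal exploitation payment} (MEP), which charges an agent the difference between its values inside and outside the mechanism. No higher payment is individually rational. They prove that MEP is also truthful when the valuations have the quasi-monotone form $F_i(q_i)+\theta_i(q_{-i})$, where $q$ is the vector of model qualities.

This form requires the value of a better model to be independent of the rivals' models. It therefore excludes competition for market share, including the market
\begin{equation}\label{eq:power}
v_i(q)=q_i\Big(\sum_{j=1}^n q_j\Big)^{\beta-1},\qquad 0<\beta<1,
\end{equation}
used in the experiments of \cite{chen}, where the parameter is $\alpha=\beta-1$. We call \eqref{eq:power} the \emph{power market} with growth rate $\beta$. For such valuations, \cite{chen} gives a necessary condition for truthfulness, a different sufficient condition, and an algorithm for discretized types.

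We look for optimal mechanisms without separability, and we optimize the allocation as well as the payments. Our benchmark $\opt$ is the revenue of a platform that knows all types and only has to secure participation. The results are as follows.
\begin{itemize}
\item With three or more agents, quasi-monotone valuations are the only continuous ones for which MEP is always truthful (Theorem~\ref{thm:domain}). For general valuations, the optimal payment is MEP minus a rent, which vanishes in the quasi-monotone case (Theorem~\ref{thm:payment}).
\item Our main result (Theorem~\ref{thm:main}) extends full extraction to all growing markets that satisfy a mild regularity condition. An agent needs a rent only if it holds more than half of the data. In a competitive market it must hold more than two thirds, and at all other profiles our mechanism earns $\opt$. Neither constant can be improved. If a competitive market grows strictly, no truthful and individually rational mechanism dominates ours in revenue on the profiles with at least two data holders.
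\item In markets that are shared in proportion to quality, there is a sharp threshold $\beta_n$ on the growth rate for the existence of a truthful, individually rational, efficient and weakly budget-balanced mechanism (Corollary~\ref{cor:threshold}). This settles the question that \cite{chen} explored by simulation.
\item In the power market with $\beta\ge\beta_n$, our mechanism has the best worst-case ratio to $\opt$ among all truthful and individually rational mechanisms, including randomized ones, and we give this ratio exactly. For $\beta<\beta_n$ and concave learning curves, the best worst-case welfare ratio under budget balance drops from $1$ to $n^{-\beta}$, which is achieved by sharing nothing (Theorem~\ref{thm:ratio}).
\end{itemize}

\subsection{Related Works}
The closest work is \cite{chen}, from which we take the model, MEP and the power market. Mechanism design with type-dependent report sets goes back to Green and Laffont~\cite{green}. One-sided incentive constraints are studied by Moore~\cite{moore}, Celik~\cite{celik}, and Kr\"ahmer and Strausz~\cite{ks}. The last paper shows that, in the canonical screening model, they put no restriction on the allocation rule, and it characterizes the admissible rents. Our Theorem~\ref{thm:payment} uses the classical path construction of Rochet~\cite{rochet}, which the appendix of \cite{chen} applies on a finite grid. We claim no novelty for that construction. Our contribution is to determine when the rents vanish, how large they are otherwise, and whether another allocation could do better.

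Jehiel, Moldovanu and Stacchetti~\cite{jms} raise revenue in auctions with externalities by threatening a non-participant with its worst outcome, and we use the same device. Measuring revenue by a worst-case ratio follows the work on digital goods of Goldberg, Hartline and Wright~\cite{ghw}, although our benchmark is different.

Efficient disclosure of knowledge among firms is studied for research joint ventures by Bhattacharya, Glazer and Sappington~\cite{bgs} and by d'Aspremont, Bhattacharya and G\'erard-Varet~\cite{abg}. There, disclosure is followed by a choice of development effort. We have no effort stage, but we allow general externalities and ask for optimal revenue without a prior.

Recent work on learning among competitors examines when collaboration is profitable~\cite{tsoy}, how two firms can train without either losing revenue~\cite{werner}, which data exchanges are stable~\cite{tang}, and which sharing contracts are Pareto-optimal and immune to under-declaration~\cite{colin}. Our objective is instead the revenue of a platform that can use money. To our knowledge, the thresholds and ratios below have not been obtained before.

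\section{Preliminaries}
This section recalls the model of \cite{chen} and introduces the revenue benchmark.

\subsection{Valid Data Size (Type)}
There are $n\ge2$ agents. The type $t_i\ge0$ of agent $i$ is the amount of valid data it owns. We write $T=\sum_jt_j$ and $R_i=T-t_i$. Training on data of size $s$ gives a model of quality $Q(s)$.

\begin{assumption}
The learning curve $Q$ is continuous and strictly increasing, with $Q(0)=0$. Its range $I$ may be bounded or unbounded.
\end{assumption}

\begin{assumption}
Agent $i$ reports a number in $[0,t_i]$, or reports $\emptyset$ and stays out.
\end{assumption}

\subsection{Mechanism}
\begin{definition}[Mechanism]
A mechanism $(x,p)$ maps the reports to a quality $x_i$ and a payment $p_i\in\mathbb R$ for each agent. We require $0\le x_i\le Q(\text{sum of the reports})$, and $x_i=p_i=0$ if $i$ stays out. The \emph{exit rule} is the restriction of $x$ to the profiles in which some agent stays out.
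\end{definition}

Agent $i$ uses a model of quality $q_i=\max\{x_i,Q(t_i)\}$ and has utility $v_i(q)-p_i$. The functions $v_i:I^n\to\mathbb R$ are publicly known.

\begin{assumption}\label{asm:own}
Each $v_i$ is nondecreasing in $q_i$.
\end{assumption}

Most arguments fix an agent $i$ and truthful reports $t_{-i}$ of the others, and we then write $R=R_i$. Let $V(s,\tau)$ be the value of agent $i$ when its type is $\tau$ and it reports $s\le\tau$. Let $O(\tau)$ be its value when it stays out, and let $U(\tau)=V(\tau,\tau)-p_i(\tau,t_{-i})$ be its truthful utility. We restore the subscript $i$ when several agents are involved.

\begin{definition}[IC and IR]
A mechanism is \emph{incentive compatible} (IC), or truthful, if
\begin{equation}\label{eq:ic}
U(\tau)\ge U(s)+V(s,\tau)-V(s,s)
\end{equation}
for all $i$, $t_{-i}$ and $s\le\tau$. It is \emph{individually rational} (IR) if always $U(\tau)\ge O(\tau)$.
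\end{definition}

Suppose the truthful report $s$ leads to quality $y$ for agent $i$ and qualities $z$ for the others. Then $y\ge Q(s)$ and $V(s,\tau)=v_i(\max\{y,Q(\tau)\},z)$. Assumption~\ref{asm:own} gives
\begin{equation}\label{eq:basic}
0\le V(s,\tau)-V(s,s)\le v_i(Q(\tau),z)-v_i(Q(s),z).
\end{equation}
In particular, $U$ is nondecreasing in every IC mechanism. The function $O$ is always nondecreasing.

The \emph{market size} is $M(q)=\sum_iv_i(q)$. At a truthful profile $t$, the welfare is $\wel(t)=M(q)$ and the revenue is
\begin{equation}\label{eq:rev}
\rev(t)=\sum_ip_i(t)=\wel(t)-\sum_iU_i(t_i).
\end{equation}

\begin{definition}[Desirable Mechanism]
A mechanism is \emph{efficient} if at every $t$ it maximizes $M$ over $\prod_j[Q(t_j),Q(T)]$. It is \emph{weakly budget-balanced} if $\rev(t)\ge0$ for every $t$. It is \emph{desirable} if it has both properties and is IC and IR.
\end{definition}

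\begin{definition}[Full-Information Revenue]
Let
\[
\opt(t)=\sup_qM(q)-\sum_i\inf_zv_i(Q(t_i),z),
\]
where $q$ ranges over $\prod_j[Q(t_j),Q(T)]$ and $z$ over $\prod_{j\ne i}[Q(t_j),Q(R_i)]$.
\end{definition}

By \eqref{eq:rev}, every IR mechanism satisfies $\rev\le\opt$, whether or not it is IC.

\subsection{Comparison with the Setting of Chen et al.}
The IC and IR constraints are those of \cite{chen}. We make explicit that no allocated model can be better than the one trained on all reported data. We allow $Q$ to be unbounded in order to include the curve $Q(t)=t$ of their experiments. Continuity of $Q$ is not assumed in \cite{chen}, and it is not used in Theorems~\ref{thm:payment} and~\ref{thm:main}, where $I$ may be taken to be the smallest interval containing the range of $Q$.

The optimality proof in \cite{chen} compares payment rules for one fixed allocation rule. Theorem~\ref{thm:payment} makes the same comparison. Theorems~\ref{thm:main} and~\ref{thm:ratio} also compare different allocation rules.

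\section{Quasi-monotone Externality Setting}
We first show that MEP itself cannot be taken much further than in \cite{chen}.

\begin{definition}[\cite{chen}]
A valuation is \emph{quasi-monotone} if $v_i(q)=F_i(q_i)+\theta_i(q_{-i})$ with $F_i$ nondecreasing. Given an allocation rule, the \emph{maximal exploitation payment} for the report $s$ is $V(s,s)-O(s)$.
\end{definition}

Under MEP, type $\tau$ gains
\[
G(s,\tau)=V(s,\tau)-V(s,s)-O(\tau)+O(s)
\]
by reporting $s$. Thus MEP is IC if and only if $G\le0$ everywhere.

\begin{example}
Consider the power market with $t_{-i}=0$, and give every participant the best available model. If $Q(s)=rQ(\tau)$, then
\[
G(s,\tau)=Q(\tau)^\beta\big[(1+(n-1)r)^{\beta-1}-1+(1-n^{\beta-1})r^\beta\big].
\]
This is positive for small $r>0$, so MEP fails for every $n$ and every $\beta\in(0,1)$.
\end{example}

\begin{theorem}\label{thm:domain}
Let the valuations be continuous. For $n\ge3$, MEP is IC for every allocation rule if and only if every $v_i$ is quasi-monotone. For $n=2$, it is IC for every allocation rule if and only if $v_i(a,z)-v_i(b,z)$ is nonincreasing in $z$ for all $i$ and $a\ge b$.
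\end{theorem}

\begin{proof}
For quasi-monotone valuations, the right side of \eqref{eq:basic} equals $O(\tau)-O(s)$, so $G\le0$. This is the theorem of \cite{chen}. For $n=2$, the rival $j$ has quality $Q(t_j)$ if $i$ stays out and at least $Q(t_j)$ otherwise. The stated condition then bounds the right side of \eqref{eq:basic} by $O(\tau)-O(s)$.

Conversely, suppose MEP is always IC. Fix $i$ and $0<s<\tau$. For $w\in\mathbb R_+^{n-1}$, put
\[
D(w)=v_i(Q(\tau),Q(w))-v_i(Q(s),Q(w)),
\]
with $Q$ applied coordinatewise. Take $t_{-i}=w$ and $j\ne i$, and let $e_j$ be the $j$th unit vector. For $0\le\delta\le s$, consider the rule that gives $j$ quality $Q(w_j+\delta)$ at the reports $(s,w)$ and allocates nothing else. It has $G(s,\tau)=D(w+\delta e_j)-D(w)$. Since $w$ is arbitrary, $D$ is nonincreasing in each coordinate. By continuity this extends to $s=0$, which settles $n=2$.

Now let $n\ge3$ and let all coordinates of $w$ be positive. For $0\le\delta\le\sum_{l\ne i,j}w_l$, consider the rule that gives $j$ quality $Q(w_j+\delta)$ at the reports $(\emptyset,w)$ and allocates nothing else. It has $G(s,\tau)=D(w)-D(w+\delta e_j)$. The bound on $\delta$ is positive and independent of $w_j$, so $D$ is also nondecreasing in each coordinate on the open orthant. Hence $D$ is constant there. By continuity in $w$ and $s$, the difference $v_i(a,z)-v_i(0,z)$ does not depend on $z$. So $v_i$ is quasi-monotone.
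\end{proof}

\section{General Externality Setting}
We now drop separability. We first find the optimal payments for a given allocation rule, and then choose the allocation rule.

\subsection{Optimal Payments}
\begin{definition}[Rent-Adjusted Payment (RAP)]
Given an allocation rule, the \emph{rent} of type $\tau$ is
\[
\Delta(\tau)=\sup\Big\{\sum_{l=0}^{m-1}G(s_l,s_{l+1}):\ m\ge0,\ 0\le s_0<\dots<s_m=\tau\Big\}.
\]
The \emph{rent-adjusted payment} for the report $\tau$ is $V(\tau,\tau)-O(\tau)-\Delta(\tau)$.
\end{definition}

\begin{definition}[Regular Valuation]
A valuation $v_i$ is \emph{regular} if for every $B\in I$ there is a function $\Phi:[0,B]\to\mathbb R$ such that $v_i(a,z)-v_i(b,z)\le\Phi(a)-\Phi(b)$ for all $0\le b\le a\le B$ and $z\in[0,B]^{n-1}$.
\end{definition}

Regularity serves only to keep the rents finite. It holds for all locally Lipschitz valuations and, with $\Phi=F_i$, for all quasi-monotone ones. It holds in the power market because $\partial v_i/\partial q_i\le q_i^{\beta-1}$.

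\begin{theorem}\label{thm:payment}
An allocation rule admits IC and IR payments if and only if all its rents are finite. This is always so for regular valuations. When the rents are finite, RAP is IC and IR, and at every profile it charges each agent at least as much as any other IC and IR payment rule. For quasi-monotone valuations, RAP equals MEP.
\end{theorem}

\begin{proof}
Write an arbitrary payment rule as MEP minus a discount $d$, so that $U=O+d$. Then IR says $d\ge0$, and \eqref{eq:ic} says $d(\tau)\ge d(s)+G(s,\tau)$. Summing along a chain gives $d\ge\Delta$. Conversely, a finite $\Delta$ satisfies both constraints: the chain with $m=0$ gives $\Delta\ge0$, and appending $\tau$ to a chain ending at $s<\tau$ gives $\Delta(\tau)\ge\Delta(s)+G(s,\tau)$.

For a regular valuation, take $B=Q(\tau+R)$. By \eqref{eq:basic} and the monotonicity of $O$, each term of a chain is at most $\Phi(Q(s_{l+1}))-\Phi(Q(s_l))$. As $\Phi$ is nondecreasing, $\Delta(\tau)\le\Phi(B)-\Phi(0)$. For a quasi-monotone valuation, $G\le0$ and so $\Delta=0$.
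\end{proof}

\subsection{The Optimal Mechanism}
Write $v_i(a;b)$ for the value of agent $i$ when it has quality $a$ and every other agent has quality $b$.

\begin{definition}[Growing and Competitive Markets]
A market is \emph{growing} if $M$ is nondecreasing in each coordinate, and \emph{strictly growing} if $M$ is strictly increasing in each coordinate. It is \emph{competitive} if each $v_i$ is nonincreasing in every $q_j$ with $j\ne i$, and $v_i(b;b)$ is nondecreasing in $b$.
\end{definition}

Growth is Assumption~4 of \cite{chen}. The condition on $v_i(b;b)$ is automatic in a symmetric growing market.

An allocation rule \emph{shares fully} at $t$ if every agent ends up with quality $Q(T)$. It is a \emph{full-sharing rule} if it does so whenever all agents participate. Let $x^*$ be the full-sharing rule that gives all participants the best available model after an exit as well. Let $\mech^*$ be $x^*$ together with RAP.

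The following lemma isolates two reasons why hiding data does not pay. Hidden data is useless while the platform's model is better than the private one. And in a competitive market, an agent who uses its private model would rather stay out than make a report for which it is not subsidized.

\begin{lemma}\label{lem:gain}
Let $s<\tau$.
\begin{enumerate}
\item[(a)] Under any full-sharing rule, if $\tau\le s+R$ then $V(s,\tau)=V(s,s)$ and $G(s,\tau)\le0$.
\item[(b)] Under $x^*$ in a competitive market, $G(s,\tau)\le0$ also whenever $s\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=Q(s+R)$. If $\tau\le s+R$, both types use quality $y$ after reporting $s$. So $G(s,\tau)=O(s)-O(\tau)\le0$.

For (b) we may assume $\tau>s+R$. Put $b=Q(R)$, so that $Q(s)\le b\le y$. Then
\[
G(s,\tau)=\big[v_i(Q(\tau);y)-v_i(Q(\tau);b)\big]+\big[v_i(Q(s);b)-v_i(y;y)\big].
\]
The first bracket is nonpositive because $y\ge b$. The second is nonpositive because $v_i(Q(s);b)\le v_i(b;b)\le v_i(y;y)$.
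\end{proof}

Consider $x^*$ in a competitive market, and let $\tau>R$. By part (b), deleting the points $s_l\le R$ from a chain cannot decrease its sum. So only chains with $s_0>R$ matter, and the utility $U^*=O+\Delta$ under $\mech^*$ is
\begin{equation}\label{eq:chain}
U^*(\tau)=\sup_{R<s_0<\dots<s_m=\tau}\Big\{O(s_0)+\sum_{l=0}^{m-1}\big[V(s_l,s_{l+1})-V(s_l,s_l)\big]\Big\}.
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
Let the market be growing and the valuations regular.
\begin{enumerate}
\item[(a)] Every full-sharing rule with RAP is IC, IR and efficient, and it charges MEP to every agent with $t_i\le T/2$. Wherever $\max_it_i\le T/2$, its revenue is maximal among all IR mechanisms with the same exit rule. If each $v_i$ is monotone in each $q_j$, in either direction, the exit rule can be chosen so that this revenue is $\opt(t)$.
\item[(b)] If the market is competitive, $\mech^*$ charges MEP to every agent with $t_i\le2T/3$. It earns $\opt(t)$ wherever $\max_it_i\le2T/3$.
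\item[(c)] Let the market be competitive and strictly growing. Suppose an IC and IR mechanism earns more than $\mech^*$ at a profile $t$ with at least two positive types. Then $t_i>2R_i$ for some $i$, and that mechanism earns less than $\mech^*$ at $(s,t_{-i})$ for some $s\in(R_i,t_i-R_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Theorem~\ref{thm:payment} gives IC and IR, and growth gives efficiency. If $t_i\le T/2$, then $t_i\le R_i$. Every step of a chain ending at $t_i$ is then covered by Lemma~\ref{lem:gain}(a), so the rent is zero. When all rents are zero, the welfare is maximal and every utility equals its outside value. By \eqref{eq:rev}, no IR mechanism with the same outside values earns more.

For the last claim, when $i$ alone stays out, give $Q(R_i)$ to each $j$ such that $v_i$ is nonincreasing in $q_j$, and give nothing to the rest. This attains the infimum in the definition of $\opt$ for every $t_i$.

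(b) By Lemma~\ref{lem:gain}, $G(s,\tau)>0$ requires $s>R$ and $\tau>s+R$, and hence $\tau>2R$. So the rent is zero if $t_i\le2R_i$, that is, if $t_i\le2T/3$. The exit rule of $x^*$ attains the infima in the definition of $\opt$, which gives the claim on revenue.

(c) Call the other mechanism $\mech'$. By (b) and the bound $\rev\le\opt$, some $i$ has $t_i>2R$, and $R>0$ because two types are positive. Fix $t_{-i}$ and view all quantities as functions of the type of $i$. Suppose for contradiction that $\rev'(s)\ge\rev^*(s)$ for all $s\in(R,t_i-R)$. We prove by induction on $\lceil\tau/R\rceil$ that, for $\tau\in(R,t_i]$,
\begin{equation}\label{eq:induction}
\rev'(\tau)\le\rev^*(\tau),\ \text{ with equality only if $\mech'$ shares fully at $\tau$.}
\end{equation}
The case $\tau=t_i$ is the desired contradiction.

By the induction hypothesis and our supposition, $\mech'$ shares fully at every $s\in(R,\tau-R)$. This interval is empty in the base case $\tau\le2R$. Take any chain in \eqref{eq:chain}, where $V$ and $O$ refer to $x^*$. Since $O$ is the lowest possible outside value, IR gives $U'(s_0)\ge O(s_0)$. We claim that every step satisfies
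\[
U'(s_{l+1})-U'(s_l)\ge V(s_l,s_{l+1})-V(s_l,s_l).
\]

\textbf{Case 1: $s_{l+1}\le s_l+R$.} The right side is zero by Lemma~\ref{lem:gain}(a), and $U'$ is nondecreasing.

\textbf{Case 2: $s_{l+1}>s_l+R$.} Then $s_l\in(R,\tau-R)$, so $\mech'$ shares fully at $s_l$. The claim is therefore the constraint \eqref{eq:ic} for $\mech'$.

Summing and taking the supremum gives $U'(\tau)\ge U^*(\tau)$. Every other agent holds less than half of the data, so $\mech^*$ leaves it only its lowest possible outside value, and $\mech'$ leaves it at least that. By \eqref{eq:rev},
\[
\rev'(\tau)-\rev^*(\tau)\le\wel'(\tau)-\wel^*(\tau)\le0.
\]
By strict growth, the last inequality is strict unless $\mech'$ shares fully at $\tau$. This proves \eqref{eq:induction}.
\end{proof}

The next two examples show that no IC and IR mechanism can improve the constants $1/2$ and $2/3$. Both have $Q(t)=t$, regular valuations and a strictly growing market. In such a market, an IR mechanism that earns $\opt(t)$ must share fully at $t$ and leave each agent exactly its lowest possible outside value.

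\begin{example}[One half is tight]
Let $n=3$, $v_1=(q_1-2)^+(q_2-1)^+$ and $v_2=v_3=q_1+q_2+q_3$. These valuations are monotone in every coordinate. Suppose a mechanism earns $\opt$ at $(0,1,1)$ and at $(2+\delta,1,1)$, where $\delta>0$. Agent 1 then has utility zero at both profiles and pays nothing at the first. By reporting $0$, type $2+\delta$ obtains $v_1(2+\delta,2,2)=\delta$, which violates IC. The largest data share in these profiles is $(2+\delta)/(4+\delta)$, and it tends to $1/2$ as $\delta\to0$.
\end{example}

\begin{example}[Two thirds is tight]
Let $n=2$ and $v_i=\phi(q_i-q_j)+\psi(q_i)$, where $\phi$ truncates its argument to $[-1,1]$ and $\psi(a)=a/(1+a)$. This market is competitive. Suppose a mechanism earns $\opt$ at $(R+1,R)$ and at $(2R+2,R)$. By reporting $R+1$, type $2R+2$ gains
\[
G(R+1,2R+2)=1+\psi(R+1)-\psi(2R+1)>0.
\]
The largest data share in these profiles is $(2R+2)/(3R+2)$, and it tends to $2/3$ as $R\to\infty$.
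\end{example}

\section{Market Growth Rate}
By Theorem~\ref{thm:main}, at most one agent receives a rent. This section determines when the market can finance that rent, and how much revenue remains.

\subsection{Existence of Desirable Mechanisms}
Let $W(a)=M(a,\dots,a)$. We compare what one agent gains by moving ahead of the others with what the market gains when all agents make the same move:
\begin{equation}\label{eq:growth}
v_i(a;b)-v_i(b;b)\le W(a)-W(b)\qquad\text{for all $i$ and all $b\le a$ in $I$.}
\end{equation}

\begin{theorem}\label{thm:exist}
Let the market be competitive and growing.
\begin{enumerate}
\item[(a)] If \eqref{eq:growth} holds, then the rents of $x^*$ are finite and $\mech^*$ is desirable.
\item[(b)] Let the market be strictly growing and the valuations nonnegative. Suppose there are $i$, $r\in(0,1)$ and $\eta>0$ such that, for all $a\in I$,
\[
v_i(a;ra)-v_i(ra;ra)\ge W(a)-W(ra)+\eta W(a).
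\]
Then no desirable mechanism exists.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $t_j\le R_j$ for all $j$, the rents vanish by Lemma~\ref{lem:gain}(a), and
\begin{equation}\label{eq:minority}
U_j^*=v_j(Q(t_j);Q(R_j))\le v_j(Q(R_j);Q(R_j))\le v_j(Q(T);Q(T)).
\end{equation}
So all payments are nonnegative.

Otherwise $t_i>R_i$ for one agent $i$. Put $a=Q(t_i)$ and $b=Q(R_i)$, and take a chain in \eqref{eq:chain}. By \eqref{eq:growth},
\[
O(s_0)\le v_i(b;b)+W(Q(s_0))-W(b).
\]
Each summand in \eqref{eq:chain} is either zero or, by \eqref{eq:growth}, at most $W(Q(s_{l+1}))-W(Q(s_l+R))$. In both cases it is at most $W(Q(s_{l+1}))-W(Q(s_l))$. Hence
\[
U_i^*\le v_i(b;b)+W(a)-W(b).
\]
For $j\ne i$ we have $t_j\le R_i<t_i\le R_j$, so $U_j^*=v_j(Q(t_j);Q(R_j))\le v_j(b;b)$. The utilities therefore sum to at most $W(a)\le W(Q(T))$, and the revenue is nonnegative.

(b) Consider an IC, IR and efficient mechanism. By strict growth it shares fully. Take $t_{-i}=0$ and index the type of $i$ by its quality $a>0$. Constraint \eqref{eq:ic} gives
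\[
U(a)-W(a)\ge U(ra)-W(ra)+\eta W(a).
\]
All utilities are nonnegative by IR. Iterating $m>1/\eta$ times gives $U(a)-W(a)\ge(\eta m-1)W(r^ma)>0$. By \eqref{eq:rev}, the revenue is negative.
\end{proof}

\begin{corollary}
Let the market be competitive and strictly growing, with nonnegative valuations that are homogeneous of a common positive degree. Then a desirable mechanism exists if and only if \eqref{eq:growth} holds.
\end{corollary}

\begin{proof}
The inequality holds at $b=0$, since $v_i(a;0)\le W(a)$ and $v_i(0;0)=W(0)=0$. A violation at some $0<b<a$ scales to the hypothesis of Theorem~\ref{thm:exist}(b) with $r=b/a$.
\end{proof}

\begin{definition}[Proportional Market]
A market is \emph{proportional} if $v_i(q)=q_i\,g(S)/S$, where $S=\sum_jq_j$ and $v_i(0)=0$. Here $g$ is strictly increasing, $g(0)=0$, and $g(S)/S$ is nonincreasing. The \emph{growth rate} is at least $\beta$ if $g(S)/S^\beta$ is nondecreasing, and at most $\beta$ if it is nonincreasing.
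\end{definition}

Proportional markets are competitive and strictly growing. The power market is the case $g(S)=S^\beta$. Define
\begin{gather*}
f_\beta(r)=\Big(\frac{1+(n-1)r}{n}\Big)^{\beta-1}+(n-1)r^\beta,\\
\beta_n=\min\{\beta\in[0,1]: f_\beta(r)\le n\text{ for all }r\in(0,1)\}.
\end{gather*}
For fixed $r\in(0,1)$, the value $f_\beta(r)$ is continuous and decreasing in $\beta$, with $f_0(r)>n>f_1(r)$. Thus $\beta_n$ is well defined and positive, and $f_\beta\le n$ on $(0,1)$ exactly when $\beta\ge\beta_n$.

\begin{corollary}\label{cor:threshold}
For every learning curve, a proportional market has a desirable mechanism if its growth rate is at least $\beta_n$. It has none if its growth rate is at most $\beta$ for some $\beta\in(0,\beta_n)$.
\end{corollary}

\begin{proof}
At $b=0$, condition \eqref{eq:growth} reads $g(a)\le g(na)$, which is true. For $b=ra$ with $0<r<1$, put $S=na$ and $\xi=(1+(n-1)r)/n$. The left side of \eqref{eq:growth} minus the right side is
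\[
\frac1n\Big[\frac{g(\xi S)}{\xi}+(n-1)g(rS)-ng(S)\Big].
\]
This is at most $W(a)(f_\beta(r)-n)/n$ if the growth rate is at least $\beta$, and at least that quantity if the growth rate is at most $\beta$. Now apply Theorem~\ref{thm:exist}.
\end{proof}

\begin{proposition}\label{prop:beta}
We have $0.339<\beta_2\le0.34$. For every $n$ we have $\beta_n\le1/\log_2n$, and $\beta_n\log_2n\to1$ as $n\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:beta}. In the parametrization of \cite{chen}, the two-agent threshold satisfies $-0.661<\alpha\le-0.66$. This accounts for their observation that the tolerable disparity in data sizes rises steeply near $\alpha=-0.67$ and is out of computational reach near $\alpha=-0.66$. Small deviations alone would impose only $f_\beta'(1)\ge0$, which is $\beta\ge1/(n+1)$. For large $n$, the true requirement is much stronger.

\subsection{Optimal Revenue and Welfare in the Power Market}
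We now optimize over all mechanisms and all profiles, including those with a dominant data holder. A mechanism \emph{guarantees} $\sigma$ if $\rev(t)\ge\sigma\opt(t)$ for every $t$. Randomized mechanisms are allowed here. Agents choose their models after the draw, and IC, IR, revenue, welfare and budget balance are evaluated in expectation.

Define
\[
\rho=\rho(n,\beta)=\inf_{0<r<1}\frac{n^{\beta-1}\big(n-f_\beta(r)\big)}{(n^\beta-1)(1-r^\beta)}.
\]
The quotient tends to $1$ as $r\to0$ and has a finite limit as $r\to1$. So $\rho$ is finite and $\rho\le1$. Moreover, $\rho\ge0$ exactly when $\beta\ge\beta_n$.

\begin{theorem}\label{thm:ratio}
Consider the power market with any $n\ge2$, any $\beta\in(0,1)$ and any learning curve.
\begin{enumerate}
\item[(a)] The mechanism $\mech^*$ guarantees $\rho$.
\item[(b)] The best guarantee of an IC and IR mechanism is exactly $\max\{\rho,0\}$. In particular, $\mech^*$ is optimal for $\beta\ge\beta_n$.
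\item[(c)] If $\beta<\beta_n$, every IC, IR and weakly budget-balanced mechanism satisfies
\[
\inf_{t\ne0}\frac{\wel(t)}{W(Q(T))}\le n^{-\beta}.
\]
If $Q$ is subadditive, sharing nothing attains this bound. If $Q$ is unbounded, then at every profile with a single data holder, every such mechanism gives the other agents quality zero almost surely.
\end{enumerate}
\end{theorem}

Put $\gamma=1-\beta$. For $k\in[1,n]$ and $r\in(0,1)$, let
\[
H(k,r)=(1-r^\beta)k^\beta+r^\beta k^{\beta-1}-(1+(k-1)r)^{\beta-1}.
\]
Then $H(1,r)=0$ and $H(n,r)=n^{\beta-1}(n-f_\beta(r))$. The variable $k$ will measure how much is shared, from nothing at $k=1$ to everything at $k=n$. We need two lemmas. The first bounds the gain from hiding data, uniformly in the data of the rivals. The second will show that partial sharing does not help.

\begin{lemma}\label{lem:rent}
Let $\lambda=(1-\rho)(n^\beta-1)$. Under $x^*$, for all $R<s<\tau$,
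\[
G(s,\tau)\le\lambda\big(Q(\tau)^\beta-Q(s)^\beta\big).
\]
\end{lemma}

\begin{proof}
Since $\lambda\ge0$, Lemma~\ref{lem:gain}(a) lets us assume $\tau>s+R$. Put $b=Q(R)$, $y=Q(s+R)$, $c=Q(\tau)$ and $r=y/c$, so that $0\le b<y<c$. Define the loss from competition by
\[
L(a,z)=a^\beta-v_i(a;z)=a^\beta\,\omega\big((n-1)z/a\big),\qquad \omega(w)=1-(1+w)^{-\gamma}.
\]
By the definition of $\rho$,
\[
v_i(c;y)-v_i(y;y)=c^\beta\big[(1-r^\beta)n^\beta-H(n,r)\big]\le(1+\lambda)(c^\beta-y^\beta).
\]
Equivalently,
\begin{equation}\label{eq:loss}
L(y,y)-L(c,y)\le\lambda(c^\beta-y^\beta).
\end{equation}
Since $Q(s)\le y$, we have $O(s)\le v_i(y;b)$, and therefore
\begin{equation}\label{eq:twoloss}
G(s,\tau)\le\big[L(y,y)-L(c,y)\big]-\big[L(y,b)-L(c,b)\big].
\end{equation}

To compare the two brackets, consider the elasticity
\[
\frac{w\,\omega'(w)}{\omega(w)}=\frac{\gamma w}{(1+w)^{1+\gamma}-(1+w)}.
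\]
The denominator on the right is convex and vanishes at $0$, so the elasticity is nonincreasing for $w>0$. Hence $\omega(rw)/\omega(w)$ is nondecreasing in $w$, and $L(c,z)/L(y,z)$ is nondecreasing in $z>0$. With $\kappa=L(c,y)/L(y,y)$, this gives $L(c,b)\le\kappa L(y,b)$. The same inequality holds for $b=0$, where both sides vanish. Since $0\le L(y,b)\le L(y,y)$, inequality \eqref{eq:twoloss} yields
\[
G(s,\tau)\le(1-\kappa)\big[L(y,y)-L(y,b)\big]\le\max\{0,\,L(y,y)-L(c,y)\}.
\]
The claim follows from \eqref{eq:loss} and $y\ge Q(s)$.
\end{proof}

\begin{lemma}\label{lem:shape}
Fix $r\in(0,1)$. Then $H(k,r)\le\max\{0,H(n,r)\}$ for all $k\in[1,n]$. If $H(n,r)<0$, there is $\eta>0$ such that $H(k,r)\le-\eta(k^\beta-1)$ for all $k\in[1,n]$.
\end{lemma}

\begin{proof}
The function
\[
k^{2-\beta}\,\partial_kH(k,r)=\beta(1-r^\beta)k-\gamma r^\beta+\gamma r\Big(\frac{k}{1+(k-1)r}\Big)^{2-\beta}
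\]
is strictly increasing in $k$. So $\partial_kH$ changes sign at most once, from negative to positive, and $H$ is largest at an endpoint. If $H(n,r)<0=H(1,r)$, it also follows that $\partial_kH(1,r)<0$ and that $H<0$ on $(1,n]$. Then $H(k,r)/(k^\beta-1)$ extends to a continuous negative function on $[1,n]$, and we let $-\eta$ be its maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
(a) If no agent holds more than half of the data, then $\rev=\opt$ by Theorem~\ref{thm:main}(b), and this is nonnegative by \eqref{eq:minority}. The claim follows since $\rho\le1$.

Otherwise let $t_i>R_i$, $a=Q(t_i)$ and $b=Q(R_i)$. Only agent $i$ can have a rent, so $\rev=\opt-\Delta_i(t_i)$. As only chains with $s_0>R_i$ matter, Lemma~\ref{lem:rent} gives
\[
\Delta_i(t_i)\le\lambda(a^\beta-b^\beta).
\]
Let $\hat q$ give quality $a$ to agent $i$ and $b$ to all others. The outside value of $i$ is $v_i(\hat q)$. For $j\ne i$ we have $Q(t_j)\le b$ and $Q(R_j)\ge a$, so the outside value of $j$ is at most $v_j(\hat q)$. Thus
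\[
\opt(t)\ge(na)^\beta-(a+(n-1)b)^\beta\ge(n^\beta-1)(a^\beta-b^\beta).
\]
The second inequality is $(a+(n-1)b)^\beta-a^\beta\le(nb)^\beta-b^\beta$, which holds by concavity because $a\ge b$. Hence $\Delta_i(t_i)\le(1-\rho)\opt(t)$, as required.

(b) The mechanism that shares nothing and charges nothing is IC and IR and guarantees $0$. With (a), this shows that $\max\{\rho,0\}$ is attained.

For the upper bound, take any IC and IR mechanism. Consider the profiles $(\tau,0,\dots,0)$, indexed by $a=Q(\tau)>0$. At such a profile, agent 1 uses quality $a$ and $\opt=(n^\beta-1)a^\beta$. Define
\[
K(a)=\frac1a\sum_jq_j\in[1,n],\qquad u(a)=\frac{U_1}{a^\beta},\qquad \pi(a)=\frac{\rev}{a^\beta},
\]
where $K(a)$ may be random. The outside value of agent 1 is $a^\beta$, and those of the others are zero. So IR and \eqref{eq:rev} give
\begin{equation}\label{eq:budget}
u(a)\ge1,\qquad u(a)+\pi(a)\le\E\big[K(a)^\beta\big].
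\end{equation}

Fix $r\in(0,1)$ and write $K=K(ra)$. If type $a$ imitates type $ra$, it keeps quality $a$ while its rivals have total quality $(K-1)ra$. Dividing \eqref{eq:ic} by $a^\beta$ gives
\begin{align}
u(a)&\ge r^\beta u(ra)+\E\big[(1+(K-1)r)^{\beta-1}-r^\beta K^{\beta-1}\big]\nonumber\\
&=r^\beta u(ra)+(1-r^\beta)\E\big[K^\beta\big]-\E\big[H(K,r)\big]\nonumber\\
&\ge u(ra)+(1-r^\beta)\pi(ra)-\E\big[H(K,r)\big],\label{eq:step}
\end{align}
where the last line uses \eqref{eq:budget}.

Suppose the mechanism guarantees $\sigma>0$. Then $\pi\ge\sigma(n^\beta-1)$, and $1\le u\le n^\beta$ by \eqref{eq:budget}. Sum \eqref{eq:step} over $a,ra,\dots,r^{m-1}a$ and apply Lemma~\ref{lem:shape}. For every $m$ we obtain
\[
n^\beta-1\ge m\big[(1-r^\beta)\sigma(n^\beta-1)-\max\{0,H(n,r)\}\big].
\]
The bracket must therefore be nonpositive. Since $\sigma>0$, this means that
\[
\sigma\le\frac{H(n,r)}{(n^\beta-1)(1-r^\beta)}.
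\]
Taking the infimum over $r$ gives $\sigma\le\rho$.

(c) Choose $r$ with $H(n,r)<0$, and take $\eta$ from Lemma~\ref{lem:shape}. Put $e(a)=\E[K(a)^\beta]-1$. Budget balance gives $\pi\ge0$, so \eqref{eq:budget} and \eqref{eq:step} imply
\begin{equation}\label{eq:explode}
0\le u(a)-1\le e(a)\le n^\beta-1,\qquad u(a)-u(ra)\ge\eta\,e(ra).
\end{equation}
Summing shows that $\sum_{l\ge1}e(r^la)$ is finite. Hence the welfare ratio $(1+e(r^la))/n^\beta$ tends to $n^{-\beta}$. If $Q$ is subadditive, sharing nothing yields welfare $(\sum_jQ(t_j))^\beta\ge Q(T)^\beta=n^{-\beta}W(Q(T))$.

Finally, \eqref{eq:explode} gives $u(a)-1\ge(1+\eta)(u(ra)-1)$. If $Q$ is unbounded, we can iterate upwards and obtain
\[
n^\beta-1\ge u(r^{-m}a)-1\ge(1+\eta)^m(u(a)-1)
\]
for all $m$. So $u\equiv1$, and then $e\equiv0$ by \eqref{eq:explode}. Thus $K(a)=1$ almost surely for each $a$. The same argument applies to every agent in place of agent 1.
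\end{proof}

For concave $Q$, the best worst-case welfare ratio of an IC, IR and weakly budget-balanced mechanism is therefore $1$ for $\beta\ge\beta_n$ and $n^{-\beta}$ for $\beta<\beta_n$. By Proposition~\ref{prop:beta}, this ratio exceeds $1/2$ in every power market, and its infimum over $n$ and $\beta$ is $1/2$.

\appendix
\section*{Appendix}
\section{Locating the Threshold}\label{app:beta}
\begin{proof}[Proof of Proposition~\ref{prop:beta}]
Write $\xi=(1+(n-1)r)/n$, so that $\xi\ge\max\{r,1/n\}$.

\textbf{Upper bound.} Let $\beta=1/\log_2n$, so that $n^\beta=2$. If $r\le1/n$, then
\[
f_\beta(r)\le n^{1-\beta}+(n-1)n^{-\beta}=n-\tfrac12.
\]
If $r\ge1/n$, then $f_\beta(r)\le r^{\beta-1}+(n-1)r^\beta$. This bound is convex in $\ln r$, and it equals $n-\frac12$ at $r=1/n$ and $n$ at $r=1$. So $f_\beta\le n$, and $\beta_n\le1/\log_2n$.

\textbf{Asymptotics.} Fix $\delta\in(0,1)$ and take $r=\delta/n$. Then
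\[
n^{\beta_n}\ge n^{\beta_n-1}f_{\beta_n}(r)\ge\frac1{1+\delta}+\Big(1-\frac1n\Big)\delta^{\beta_n}.
\]
Since $\beta_n\to0$, letting first $n\to\infty$ and then $\delta\to0$ gives $\liminf n^{\beta_n}\ge2$. Together with the upper bound, this gives $n^{\beta_n}\to2$.

\textbf{Two agents.} Direct evaluation gives
\[
f_{0.339}(0.56)=0.78^{-0.661}+0.56^{0.339}>1.17848+0.82155>2,
\]
so $\beta_2>0.339$. Now let $\beta=0.34$, $\gamma=0.66$ and $f=f_\beta$. We have
\[
f'(r)=\beta r^{-\gamma}\big(1-\exp(-h(r))\big),\qquad h(r)=\ln\frac{2\beta}{\gamma}-\gamma\ln r+(1+\gamma)\ln\frac{1+r}2.
\]
The function $h$ is convex in $\ln r$, and direct evaluation gives
\[
0<h(0.55)<0.0014,\qquad h(0.6)<0,\qquad f(0.55)<1.9993.
\]
By convexity, $h>0$ on $(0,0.55]$, so $f$ is increasing there. On $[0.55,0.6]$ we have $h<0.0014$ and $\beta r^{-\gamma}<1$, so $f'<0.0014$. Hence $f<1.9994$ on $(0,0.6]$. On $[0.6,1]$, the function $h$ changes sign at most once, from negative to positive, so $f\le\max\{f(0.6),f(1)\}=2$. Therefore $\beta_2\le0.34$.
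\end{proof}

\end{document}
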